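# A short proof of the convex hull theorem for a class of complex quadratic programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Lu, Deng and Liu described the convex hull of the lifted pair $(|x_i|^2,|x_j|^2,x_ix_j^\dagger)$ under modulus bounds and a continuous or discrete phase constraint. Their proof rests on a theorem of Chen, Atamtürk and Oren, which was obtained by deriving two valid inequalities and then classifying extreme points. We give a self-contained proof in which one observation replaces both steps: the lower boundary defined by the two inequalities consists of two triangles whose vertices are feasible. The argument applies to every nonempty phase set and allows zero or coinciding modulus bounds.

**Keywords** Quadratic optimization · Semidefinite relaxation · Convex hull · Phase constraints

## 1 Introduction

The sets studied in this paper come from the problem

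$$
\begin{aligned}
\min_{x\in\mathbb C^n}\ & x^\dagger Q_0x\\
\text{s.t. }\ & x^\dagger Q_kx\le b_k,\quad k=1,\dots,m,\\
& l_i\le |x_i|\le u_i,\quad i=1,\dots,n,\\
& \arg(x_ix_j^\dagger)\in\mathcal A_{ij},\quad \{i,j\}\in\mathcal E.
\end{aligned}
\tag{CQP}
$$

Here the matrices $Q_k$ are Hermitian, $0\le l_i\le u_i<\infty$, and $\mathcal E$ is a set of index pairs. Each phase set $\mathcal A_{ij}\subseteq\mathbb R$ is nonempty. It is a closed interval in optimal power flow [2,3], and a finite set in quantized waveform design and discrete beamforming [11].

The basic semidefinite relaxation replaces $xx^\dagger$ by a matrix $X\succeq0$ and discards the phase constraints. To strengthen it, one can require $(X_{ii},X_{jj},X_{ij})$ to lie in the convex hull of

$$
\mathcal J_{ij}=\{(|x_i|^2,|x_j|^2,x_ix_j^\dagger)\mid l_i\le|x_i|\le u_i,\ l_j\le|x_j|\le u_j,\ \arg(x_ix_j^\dagger)\in\mathcal A_{ij}\}.
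$$

Chen, Atamtürk and Oren [2] found this hull for intervals contained in $(-\pi/2,\pi/2)$, and Coffrin, Hijazi and Van Hentenryck [3] derived equivalent cuts. Building on the polar coordinate method of Lu et al. [5,6], Xu, Lu, Deng and Liu [11] treated general intervals and finite sets. Their main theorem describes the hull, with one auxiliary variable, by finitely many linear constraints and at most two second-order cone constraints.

However, the hardest step of that theorem, the hull of the modulus variables, is quoted from [2]. There it is deduced from a case analysis of the extreme points of a four-dimensional set. The formulas for the hull of the phase set are stated in [11] without proof.

Our main idea is to evaluate the two linear inequalities of [2] only at the four corners of the box of squared moduli. The contributions are as follows.

- We prove the main theorem of [11], including the modulus and phase formulas, without citing any convex hull result. The corner values show both that the inequalities are valid and that they suffice.
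- We recover the complex hull of [2] as a short consequence.

The theorem and its auxiliary variable are due to [11]. Triangulating a box to obtain an envelope is a classical idea [8,10]. Our contribution is the shorter proof.

Section 2 contains the whole proof. Section 3 compares it with earlier arguments, and Section 4 eliminates the auxiliary variable for intervals.

We write $\operatorname{Conv}$ for the convex hull, $(\cdot)^\dagger$ for the conjugate transpose, and $\mathrm i$ for the imaginary unit. As in [11], angles are read modulo $2\pi$, and zero satisfies every phase constraint. Statement numbers in [2,3,4,11] refer to the arXiv versions.

## 2 A new proof of the convex hull theorem

Fix a pair $\{i,j\}$, and write $(p,q,\rho,z)$ for the variables $(X_{ii},X_{jj},R_{ij},X_{ij})$ of [11]. The auxiliary variable $\rho$ represents $|x_i||x_j|$. Let

$$
B=[l_i^2,u_i^2]\times[l_j^2,u_j^2],\qquad
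\Omega=\{e^{\mathrm i\theta}\mid\theta\in\mathcal A_{ij}\},\qquad K=\operatorname{Conv}(\Omega),
$$

and define

$$
\mathcal H=\{(p,q,\sqrt{pq})\mid (p,q)\in B\},\qquad
\mathcal F=\{(p,q,\rho,\rho w)\mid (p,q,\rho)\in\mathcal H,\ w\in\Omega\}.
$$

Deleting the coordinate $\rho$ maps $\mathcal F$ onto $\mathcal J_{ij}$.

We begin with the moduli. With $\sigma_i=l_i+u_i$ and $\sigma_j=l_j+u_j$, the two linear inequalities of [2,11] are

$$
\sigma_i\sigma_j\rho\ \ge\ l_j\sigma_jp+l_i\sigma_iq+l_il_j(u_iu_j-l_il_j),\tag{1}
$$

$$
\sigma_i\sigma_j\rho\ \ge\ u_j\sigma_jp+u_i\sigma_iq+u_iu_j(l_il_j-u_iu_j).\tag{2}
$$

When $u_i,u_j>0$, divide by $\sigma_i\sigma_j$ to write them as $\rho\ge L_1(p,q)$ and $\rho\ge L_2(p,q)$, with $L_1$ and $L_2$ affine. Put $L=\max\{L_1,L_2\}$.

**Proposition 1.** *If $u_i,u_j>0$, then $(p,q,L(p,q))\in\operatorname{Conv}(\mathcal H)$ for every $(p,q)\in B$.*

*Proof.* A corner of $B$ has the form $(r^2,s^2)$ with $r\in\{l_i,u_i\}$ and $s\in\{l_j,u_j\}$. There $r^2=\sigma_ir-l_iu_i$ and $s^2=\sigma_js-l_ju_j$. Substituting these into (1) and (2) gives

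$$
\begin{aligned}
L_1(r^2,s^2)&=l_jr+l_is-l_il_j=rs-(r-l_i)(s-l_j),\\
L_2(r^2,s^2)&=u_jr+u_is-u_iu_j=rs-(u_i-r)(u_j-s).
\end{aligned}
\tag{3}
$$

Cut $B$ into two possibly degenerate triangles along the diagonal from $(l_i^2,u_j^2)$ to $(u_i^2,l_j^2)$. At each vertex of the lower triangle, $r=l_i$ or $s=l_j$, so $L_1=rs\ge L_2$. Since both functions are affine, $L=L_1$ on that whole triangle. The graph of $L$ over it is therefore the convex hull of three points $(r^2,s^2,rs)\in\mathcal H$.

At each vertex of the upper triangle, $r=u_i$ or $s=u_j$, so $L_2=rs\ge L_1$, and the same conclusion follows. ∎

The constraints that [11] imposes on the pair define the set

$$
\mathcal S=\{(p,q,\rho,z)\mid (p,q)\in B,\ \text{(1) and (2) hold},\ \rho^2\le pq,\ z\in\rho K\}.
$$

For $p,q\ge0$, the inequality $\rho^2\le pq$ is the second-order cone constraint $\|(2\rho,p-q)\|_2\le p+q$.

**Theorem 1 ([11]).** *For every nonempty phase set, $\operatorname{Conv}(\mathcal F)=\mathcal S$.*

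*Proof.* If $u_iu_j=0$, both sets equal $B\times\{(0,0)\}$. So let $u_i,u_j>0$.

The convex cone $\{p,q,\rho\ge0,\ \rho^2\le pq\}$ contains $\mathcal H$. By Proposition 1 it contains the graph of $L$, that is,

$$
0\le L(p,q)\le\sqrt{pq}\qquad\text{on }B.\tag{4}
$$

Hence $\mathcal F\subseteq\mathcal S$, and $\rho\ge0$ on $\mathcal S$. The set $\mathcal S$ is convex, because $\rho K+\rho'K=(\rho+\rho')K$ for $\rho,\rho'\ge0$. Thus $\operatorname{Conv}(\mathcal F)\subseteq\mathcal S$.

Conversely, take a point $(p,q,\rho,\rho w)\in\mathcal S$, where $w\in K$. Then $(p,q,\rho)$ lies on the segment from $(p,q,L(p,q))$ to $(p,q,\sqrt{pq})$. By Proposition 1 it belongs to $\operatorname{Conv}(\mathcal H)$. The map

$$
\big((p,q,\rho),\,w\big)\longmapsto(p,q,\rho,\rho w)
$$

is affine in each of its two arguments separately, and it sends $\mathcal H\times\Omega$ onto $\mathcal F$. It therefore sends first $\operatorname{Conv}(\mathcal H)\times\Omega$, and then $\operatorname{Conv}(\mathcal H)\times K$, into $\operatorname{Conv}(\mathcal F)$. So the given point lies in $\operatorname{Conv}(\mathcal F)$. ∎

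It remains to write $z\in\rho K$ explicitly when $\mathcal A_{ij}$ is a closed interval or a finite set. In both cases, the complement of $\Omega$ in the unit circle consists of finitely many open arcs with endpoints in $\Omega$. We call them *gaps*. To the gap $\{e^{\mathrm i\theta}\mid\alpha<\theta<\beta\}$, where $0<\beta-\alpha\le2\pi$, we attach the inequality

$$
\operatorname{Re}\big(e^{-\mathrm i(\alpha+\beta)/2}w\big)\le\cos\frac{\beta-\alpha}{2}.\tag{5}
$$

Since cosine decreases strictly on $[0,\pi]$, a point of the unit circle violates (5) exactly when it lies in the gap. It gives equality exactly when it is an endpoint of the gap.

**Proposition 2.** *If $\mathcal A_{ij}$ is a closed interval or a finite set, then $K$ is defined by $|w|\le1$ and the inequalities (5), one for each gap. If $\Omega$ is finite with at least three points, then $|w|\le1$ is redundant.*

*Proof.* These constraints define a compact convex set $P$ that meets the unit circle in $\Omega$. Hence $K\subseteq P$. At a boundary point of $P$ in $\mathbb C$, some constraint is tight. Such a point lies in $\Omega$ or on the chord joining the endpoints of a gap, so it lies in $K$. Every point of $P$ lies on a segment with endpoints on the boundary, so $P=K$.

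Now let $\Omega$ be finite with at least three points. Its centroid lies in the open unit disc and satisfies every inequality (5) strictly. Suppose that some $w$ with $|w|>1$ satisfied them all. The segment from the centroid to $w$ would cross the circle at a point satisfying them all strictly. This is impossible, because the closures of the gaps cover the circle. ∎

Scaling by $\rho\ge0$ gives the following forms of the constraint $z\in\rho K$.

**Case 1:** $\mathcal A_{ij}=[\varphi-\delta,\varphi+\delta]$ with $0\le\delta<\pi$. The only gap runs from $\varphi+\delta$ to $\varphi-\delta+2\pi$, and we obtain

$$
|z|\le\rho,\qquad \operatorname{Re}(e^{-\mathrm i\varphi}z)\ge\rho\cos\delta.\tag{6}
$$

An interval of length at least $2\pi$ has no gap, and only $|z|\le\rho$ remains.

**Case 2:** $\mathcal A_{ij}=\{\theta_1,\dots,\theta_M\}$ with $0\le\theta_1<\dots<\theta_M<2\pi$. With $\theta_{M+1}=\theta_1+2\pi$, we obtain

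$$
|z|\le\rho,\qquad
\operatorname{Re}\big(e^{-\mathrm i(\theta_t+\theta_{t+1})/2}z\big)\le\rho\cos\frac{\theta_{t+1}-\theta_t}{2},\quad t=1,\dots,M.\tag{7}
$$

For $M\ge3$, the constraint $|z|\le\rho$ may be dropped. This also holds at $\rho=0$, since a nonzero solution of the linear inequalities would be a recession direction of the bounded polygon $K$.

**Theorem 2 ([11]).** *We have*

$$
\operatorname{Conv}(\mathcal J_{ij})=\{(p,q,z)\mid (p,q,\rho,z)\in\mathcal S\ \text{for some }\rho\}.
$$

*If $\mathcal A_{ij}$ is a closed interval or a finite set, then $\mathcal S$ is defined by finitely many linear constraints and at most two second-order cone constraints.*

*Proof.* Projection commutes with taking convex hulls, so the equality follows from Theorem 1. The constraints on $(p,q,\rho)$ force $\rho\ge0$, by (4) or, if $u_iu_j=0$, because $pq=0$. We may therefore replace $z\in\rho K$ as in Cases 1 and 2. The only nonlinear constraints are then $\rho^2\le pq$ and $|z|\le\rho$. ∎

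Deleting $z$ instead of $\rho$ in Theorem 1 shows that $\operatorname{Conv}(\mathcal H)$ is defined by $(p,q)\in B$, (1), (2) and $\rho^2\le pq$. This is [2, Corollary 5], quoted as Theorem 1 in [11]. The relaxation (ECSDP1) of [11] requires $(X_{ii},X_{jj},R_{ij})\in\operatorname{Conv}(\mathcal H)$ and $X_{ij}\in R_{ij}K$, which is exactly membership in $\mathcal S$. We have thus proved Theorems 2 and 3 of [11], together with the reverse inclusions.

*Remark 1.* Formulas (6) and (7) are Propositions 1 and 2 of [11]. The latter omits $|z|\le\rho$ and should be read with $M\ge3$. For $\mathcal A_{ij}=\{0,\pi\}$, for example, the linear inequalities say only that $z$ is real.

## 3 Comparisons with existing proofs

### 3.1 Comparison with the proof in [2] and [11]

Written out in full, the earlier proof has three stages.

1. Validity of the cuts is proved in [2, Lemma 1 and Proposition 2]. It uses an identity for an auxiliary sigmoid function, a product of secant inequalities, McCormick inequalities and a second-derivative test.
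2. Sufficiency is proved in [2, Proposition 3] by classifying extreme points. Points with zero off-diagonal entry need a separate claim. The others are divided into three cases according to their active constraints, and three families of candidate matrices are checked.
3. The real case of that result is combined with the phase set in [11, Theorem 2], by multiplying the weights of two convex combinations.

Restricting [2] to real variables from the start removes the sigmoid function and the derivative test. It still leaves a separate validity proof and the classification of extreme points.

Proposition 1 replaces the first two stages. The inequalities are valid because the two triangles lie in the cone. They suffice because every point that satisfies the modulus constraints lies on a vertical segment from a triangle to $\mathcal H$. The only calculation is (3). The last step in our proof of Theorem 1 is the third stage in condensed form, and its idea belongs to [11].

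### 3.2 Comparison with general convexification results

The expressions in (3) are McCormick's underestimators [7] of the product $rs$. Kocuk, Dey and Sun [4, Proposition 3.3] also use two affine underestimators of $\sqrt{pq}$ on a box, in an outer approximation of a related set.

There are other ways to reach $\operatorname{Conv}(\mathcal H)$. As noted in [2], it is a projection of the five-dimensional hull of Anstreicher and Burer [1]. That route needs their theorem, followed by the elimination of two variables from a semidefinite system. One can also apply the envelope theory of edge-concave or supermodular functions [8,10], of which our two triangles are a planar instance. The vertical segment is likewise an elementary instance of the decomposition in [9, Theorem 1], which [4] applies to $2\times2$ minors.

None of these results is needed here. In particular, we never have to show first that an envelope is determined by its vertex values, or that a chosen triangulation is the right one.

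## 4 Further discussions on the convex hull

For intervals, the auxiliary variable can be eliminated by choosing its smallest or its largest admissible value.

**Theorem 3.** *Let $u_i,u_j>0$ and $\mathcal A_{ij}=[\varphi-\delta,\varphi+\delta]$ with $0\le\delta<\pi$. Then $(p,q,z)\in\operatorname{Conv}(\mathcal J_{ij})$ if and only if $(p,q)\in B$, $|z|^2\le pq$, and*

$$
\operatorname{Re}(e^{-\mathrm i\varphi}z)\ \ge\
\begin{cases}
\cos\delta\cdot\max\{|z|,L_1(p,q),L_2(p,q)\},&\delta\le\pi/2,\\
\cos\delta\cdot\sqrt{pq},&\delta>\pi/2.
\end{cases}
$$

*Proof.* By Theorem 2 and (6), membership means that $(p,q)\in B$ and that some $\rho$ satisfies

$$
\max\{|z|,L(p,q)\}\le\rho\le\sqrt{pq},\qquad \rho\cos\delta\le\operatorname{Re}(e^{-\mathrm i\varphi}z).
$$

By (4), the first condition defines a nonempty interval exactly when $|z|^2\le pq$. On that interval, $\rho\cos\delta$ is smallest at the left endpoint if $\cos\delta\ge0$, and at the right endpoint otherwise. ∎

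For $\mathcal A_{ij}\subset(-\pi/2,\pi/2)$, this recovers [2, Proposition 3]. The inequality involving $|z|$ says that $z$ lies in the prescribed sector. The two inequalities involving $L_1$ and $L_2$ are the cuts of [2], in the form given in [3] (see Appendix C there for the equivalence).

## 5 Conclusions

The convex hull theorem of [11] follows from the values of two affine functions at the four corners of a box. These values place two triangles in the hull of the modulus set, vertical segments fill in the rest, and a separately affine map adds the phase. The form of the phase set matters only when its planar convex hull is written as inequalities.

## References

1. Anstreicher, K.M., Burer, S.: Computable representations for convex hulls of low-dimensional quadratic forms. Math. Program. 124, 33–43 (2010)
2. Chen, C., Atamtürk, A., Oren, S.S.: A spatial branch-and-cut method for nonconvex QCQP with bounded complex variables. Math. Program. 165, 549–577 (2017). arXiv:1705.09057
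3. Coffrin, C., Hijazi, H., Van Hentenryck, P.: Strengthening the SDP relaxation of AC power flows with convex envelopes, bound tightening, and lifted nonlinear cuts. arXiv:1512.04644
4. Kocuk, B., Dey, S.S., Sun, X.A.: Matrix minor reformulation and SOCP-based spatial branch-and-cut method for the AC optimal power flow problem. Math. Program. Comput. 10, 557–596 (2018). arXiv:1703.03050
5. Lu, C., Deng, Z., Zhang, W.-Q., Fang, S.-C.: Argument division based branch-and-bound algorithm for unit-modulus constrained complex quadratic programming. J. Glob. Optim. 70, 171–187 (2018)
6. Lu, C., Liu, Y.-F., Zhou, J.: An enhanced SDR based global algorithm for nonconvex complex quadratic programs with signal processing applications. arXiv:1902.04287
7. McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems. Math. Program. 10, 147–175 (1976)
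8. Meyer, C.A., Floudas, C.A.: Convex envelopes for edge-concave functions. Math. Program. 103, 207–224 (2005)
9. Tawarmalani, M., Richard, J.-P.P.: Decomposition techniques in convexification of inequalities. Krannert Working Paper 1281, Purdue University (2013)
10. Tawarmalani, M., Richard, J.-P.P., Xiong, C.: Explicit convex and concave envelopes through polyhedral subdivisions. Math. Program. 138, 531–577 (2013)
11. Xu, Y., Lu, C., Deng, Z., Liu, Y.-F.: New semidefinite relaxations for a class of complex quadratic programming problems. J. Glob. Optim. (2023). doi:10.1007/s10898-023-01290-z. arXiv:2305.09934
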